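# Latent Semantic Indexing without Separability: Optimal Document Length in Low-Rank Corpus Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long two documents must be before their contents can be compared, in the corpus model of Papadimitriou, Raghavan, Tamaki and Vempala. The terms of a document are drawn independently from its own distribution. We assume only that these distributions span at most $k$ dimensions, so topics may overlap and mix arbitrarily, and styles are allowed. A weighted latent semantic index is learned from a corpus of size nearly linear in the vocabulary and polynomial in $k/\epsilon$. With it, the $L^1$ distance between the distributions of two typical documents can be estimated within $\epsilon$ from $O(k/(\epsilon^2\log k))$ terms of each. Equality can be tested against distance $\epsilon$ from $O(k^{2/3}/\epsilon^{4/3}+\sqrt k/\epsilon^2)$ terms. These rates match the known lower bounds for a vocabulary of only $k$ terms, the first when $\epsilon\ge k^{-O(1)}$. The main tool is a fact about bias: under Poisson sampling with exponential weights, the bias of a convex function of a scalar sample mean is completely monotone in the sample size.

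## 1 Introduction

A document is a small sample of the words that its author might have used, and two documents with the same content may have few words in common. Latent semantic indexing (LSI) tries to overcome this by comparing them in a low-dimensional space extracted from the corpus. Papadimitriou, Raghavan, Tamaki and Vempala [20] proved that it succeeds when each document has one topic, there is no style, the topics use nearly disjoint terms, and the documents are long enough. They asked what happens with several topics per document, with style, and with polysemy.

We take up the question behind these three: *how much does latent structure help in comparing two documents, once all of those restrictions are dropped?* We measure the benefit by the document length that the comparison requires.

### Comparing short documents

Let two documents be drawn from distributions $p$ and $q$ on $n$ terms. With no other information, and at constant accuracy, testing whether $p=q$ takes about $n^{2/3}$ terms [4, 8]. Estimating $\|p-q\|_1$ takes about $n/\log n$ terms [15, 28].

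If $p$ and $q$ are mixtures of $k$ known, disjoint topics, we can replace each term by its topic, and $n$ becomes $k$. Polysemy destroys this reduction, since a term no longer identifies a topic. One can still project the documents onto the span of the topics. However, the coordinates of the projection are correlated sums with coefficients of both signs, whereas the optimal methods above operate on counts.

We prove that $n$ can be replaced by $k$ all the same. The following lengths suffice for *every* known $k$-dimensional space containing $p$ and $q$, and for typical documents when the space is learned from a corpus.

| Task | Terms per document |
|---|---|
| Test $p=q$ against distance $\epsilon$ (Theorem 3) | $O(k^{2/3}/\epsilon^{4/3}+\sqrt k/\epsilon^2)$ |
| Test distance $\epsilon_0\le\epsilon/2$ against distance $\epsilon$ (Theorem 4) | the above plus $k\epsilon_0/\epsilon^2+k\epsilon_0^2/\epsilon^4$, all times $O(\log^2k)$ |
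| Estimate the distance within $\epsilon$ (Theorem 7) | $O(k/(\epsilon^2\log k))$ |

In the worst case over such spaces, the first and third bounds are optimal up to constants, the third for $\epsilon\ge k^{-O(1)}$. The second is optimal up to logarithms. In this sense the separable model is already the hardest one. The third bound is our main result. For fixed $\epsilon$, it measures the distance between documents with $o(k)$ terms, which in general are too few to estimate either distribution.

For an arbitrary $k$-dimensional space, the best earlier bound that we know for any of these tasks is $O(k/\epsilon^2)$, obtained by learning $p$ and $q$ separately [10]. Much of the work following [20] recovers the underlying matrix or the topics [2, 3, 14, 21]. Other work infers topic weights under conditioning assumptions [1, 16], or estimates transport distances between those weights [6]. Testers that beat learning are known for shape-restricted distributions on the line [12], but they use the order of the domain.

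Sections 2 and 3 set up weighted LSI and learn an index from the corpus. In Section 4 we adapt the term weights to the documents being compared, and obtain the two testing bounds.

In Section 5 we compute the LSI distance on random subsamples of the documents and extrapolate in the sample size. This works because, when the terms receive independent exponential weights, the bias is a positive mixture of decaying exponentials. One fixed list of coefficients then reduces the bias for every topic matrix at once.

## 2 LSI background

There are $n$ terms, and $2\le k\le n$. Logarithms are natural. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. Running times count operations on real numbers. For a vector $v$, we write $|v|$ for its entrywise absolute value and $v^\circ=|v|/\|v\|_1$, with $0^\circ$ the uniform distribution. For a matrix, $\|\cdot\|$ is the spectral norm.

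A *weighting* is a strictly positive probability vector $\nu$. It defines the Euclidean norm $\|v\|_\nu^2=\sum_w v_w^2/\nu_w$, and $\|v\|_1\le\|v\|_\nu$ by Cauchy–Schwarz.

Fix a nonzero subspace $V\subseteq\mathbb R^n$ of dimension at most $k$. Let $(b_i)$ be a $\nu$-orthonormal basis of $V$, and let $\Pi$ be the $\nu$-orthogonal projection onto $V$. The LSI vectors of a term $w$ and of a vector $v$ are
$$\phi(w)=(b_i(w)/\nu_w)_i,\qquad \Phi v=\sum_w v_w\phi(w).$$
Then $(\Pi v)_w=\nu_w\langle\phi(w),\Phi v\rangle$ and $\|\Phi v\|_2=\|\Pi v\|_\nu$. We also put
$$N(z)=\sum_w\nu_w|\langle\phi(w),z\rangle|,\qquad \Sigma(v)=\sum_wv_w\phi(w)\phi(w)^T.$$
Thus $N(\Phi v)=\|\Pi v\|_1$, $N(z)\le\|z\|_2$, and $\Sigma(\nu)=I$. All of these objects depend on the weighting in use.

Call $\nu$ *balanced* if $\|\phi(w)\|_2^2\le3k$ for every $w$. The next lemma is a variant of the construction of Lewis weights. Its proof, in the appendix, uses the iteration of Cohen and Peng [9].

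**Lemma 1** *For every weighting $\mu$ there is a balanced weighting $\mathrm{bal}(\mu)\ge\mu/3$. It can be computed in time polynomial in $n$ and $\log(1/\min_w\mu_w)$.*

**Lemma 2** *If $\nu$ is balanced and $v\ge0$, then $\operatorname{tr}\Sigma(v)\le3k\|v\|_1$ and $\|\Sigma(v)\|_F\le\sqrt{3k}\,\|v\|_\nu$.*

*Proof.* The first bound is immediate. For the second, use $2v_wv_x\le v_w^2\nu_x/\nu_w+v_x^2\nu_w/\nu_x$ and $\Sigma(\nu)=I$:
$$\|\Sigma(v)\|_F^2=\sum_{w,x}v_wv_x\langle\phi(w),\phi(x)\rangle^2\le\sum_w\frac{v_w^2}{\nu_w}\|\phi(w)\|_2^2\le3k\|v\|_\nu^2.\qquad\square$$

Our benchmarks are the following known lower bounds. Write
$$\mathcal L=\frac{\sqrt k}{\epsilon^2}+\frac{k^{2/3}}{\epsilon^{4/3}}+\frac{k\epsilon_0}{\epsilon^2}+\frac{k\epsilon_0^2}{\epsilon^4}.$$

**Theorem 1** *Let $p,q$ be unknown distributions on $k$ terms, and let $\epsilon\le c$.*

*(a) [5, 8, 11] Testing $p=q$ against $\|p-q\|_1\ge\epsilon$ from samples of sizes $\ell\ge\ell'$ requires $\ell'=\Omega(\epsilon^{-2}(\sqrt k+k/\sqrt\ell))$.*

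*(b) [7] Testing $\|p-q\|_1\le\epsilon_0$ against $\|p-q\|_1\ge\epsilon$, where $\epsilon_0\le\epsilon/2$, requires $\Omega(\mathcal L/\log k)$ samples.*

*(c) [15, 28] For $k/\log k\le\ell\le k^{O(1)}$, every estimator of $\|p-q\|_1$ from $\ell$ samples of each has worst-case mean squared error $\Omega(k/(\ell\log k))$.*

## 3 The corpus model and its index

In the model of [20], a topic is a distribution on terms and a style is a stochastic matrix. A document receives a convex combination $\hat T$ of topics, a convex combination $\hat S$ of styles, and a length, according to an arbitrary joint law. Its terms are then drawn independently from $p=\hat T\hat S$.

The *rank* of the model is the dimension spanned by the possible vectors $p$. It is at most the number of topics times the number of styles, counting the identity as the only style of a style-free model.

An *index* is a pair $(V,\mu)$, where $V$ is a subspace as in Section 2 and $\mu\ge1/(2n)$ is a weighting. A distribution $p$ is *$\eta$-represented* if $\|p-v\|_\mu\le\eta$ for some $v\in V$. If the span of the model is known, we take it as $V$, and every document is $0$-represented. For any weighting $\nu\ge\mu/a$, an $\eta$-represented $p$ satisfies
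$$\|p-\Pi p\|_1\le\|p-\Pi p\|_\nu\le\sqrt a\,\eta.\tag{1}$$
We will use (1) only with $a=O(1)$.

An index can be learned by a spectral computation of a standard kind (compare [14, 21]). No eigenvalue gap is needed.

**Theorem 2** *Consider a model of rank at most $k$ whose documents have at least two terms, and let $\eta,\beta,\delta\in(0,1)$. From*
$$m\ge C\,nk^2\log(n/\delta)/(\beta^2\eta^4)$$
*documents one can compute an index in polynomial time. With probability at least $1-\delta$ over the corpus, the distribution of a fresh document is $\eta$-represented with probability at least $1-\beta$.*

*Proof.* Let $f$ be the empirical distribution of the first terms of half of the documents, and put $\mu_w=(f_w+1/n)/2$. Apply a Chernoff bound to each term with $\mathbf Ep_w\ge1/n$. This gives $\mathbf Ep\le4\mu$ with probability at least $1-\delta/2$. Fix such a $\mu$, and let $H=\operatorname{diag}(\mu)^{-1/2}$.

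The matrix $A=\mathbf E[Hpp^TH]$ is positive semidefinite and has rank at most $k$. A remaining document that begins with the terms $x,y$ supplies the unbiased estimate $Z=\frac12H(e_xe_y^T+e_ye_x^T)H$. We have $\|Z\|\le2n$ and
$$\mathbf EZ^2\preceq\mathbf E\,\frac{e_xe_x^T+e_ye_y^T}{2\mu_x\mu_y}\preceq8nI.$$
By the matrix Bernstein inequality [27], with probability at least $1-\delta/2$ the average $\hat A$ of these estimates satisfies $\|\hat A-A\|\le\gamma$, where $\gamma=O(\sqrt{n\log(n/\delta)/m})$.

Let $W$ be spanned by eigenvectors for the $k$ largest eigenvalues of $\hat A$. Let $P$ project onto $W^\perp$, and take $V=H^{-1}W$. Weyl's inequality gives $P\hat AP\preceq\gamma I$, so $PAP\preceq2\gamma I$. Since $PAP$ has rank at most $k$,
$$\mathbf E\min_{v\in V}\|p-v\|_\mu^2=\operatorname{tr}(PAP)\le2k\gamma\le\beta\eta^2.$$
Markov's inequality finishes the proof. $\square$

From now on the index is fixed. Our guarantees hold for every pair of represented distributions, with the two documents sampled independently given that pair. When $n=k$ and $V=\mathbb R^k$, every pair is represented, so Theorem 1 gives lower bounds for guarantees of this kind.

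## 4 An analysis of LSI with contextual weights

By Lemma 2, the noise in the LSI vector of a document is controlled by $\|p\|_\nu$. Under weights fixed for the whole corpus, this quantity can be of order $\sqrt k$. We therefore spend part of the document on choosing the weights.

Diakonikolas and Kane [11] flatten a distribution by splitting the terms seen in a first sample. When $n$ is large, those terms may never recur. We instead discount the terms that the *projection* of the first sample predicts, whether or not they were seen. Put $\mu'=\mathrm{bal}(\mu)$.

**Lemma 3** *Let $p$ be $1$-represented, and let $\hat p$ be the $\mu'$-projection of the empirical distribution of $t$ terms from $p$. Let $u\ge1$. With probability at least $1-e^{-u}$, every weighting with $\nu\ge\mu'/9$ and $\nu\ge\hat p^\circ/9$ satisfies*
$$\|p\|_\nu=O\big(1+\sqrt{uk/t}\big).$$

*Proof.* Let $\zeta=\|p-\hat p\|_{\mu'}$, so that $\|\hat p\|_1\le1+\zeta$. Then
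$$\|p\|_\nu^2\le\sum_w\frac{p_w|\hat p_w|}{\nu_w}+\sum_w\frac{p_w|p_w-\hat p_w|}{\nu_w}\le9(1+\zeta)+3\zeta\|p\|_\nu,$$
and hence $\|p\|_\nu\le5(1+\zeta)$.

Now use the weighting $\mu'$. The quantity $\|\hat p-\Pi p\|_{\mu'}$ is the distance between an average of $t$ independent vectors of length at most $\sqrt{3k}$ and its mean. Its expectation is at most $\sqrt{3k/t}$, and one term changes it by at most $2\sqrt{3k}/t$. By the bounded differences inequality, it exceeds $(1+\sqrt{2u})\sqrt{3k/t}$ with probability at most $e^{-u}$. Finally, $\|p-\Pi p\|_{\mu'}\le\sqrt3$ by (1). $\square$

Once the weights are chosen, the test is an inner product of LSI vectors.

**Lemma 4** *Fix a weighting and let $\Delta=\|\Phi(p-q)\|_2$. Suppose that $\|\Sigma(p+q)\|_F\le c\,t\max(\epsilon^2,\Delta^2)$. Then $2t$ terms from each of $p,q$ suffice to distinguish $\Delta\le\epsilon/4$ from $\Delta\ge\epsilon/2$ with probability $0.99$.*

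*Proof.* Let $Y$ be the average of $\phi$ over $t$ terms from $p$, minus its average over $t$ terms from $q$. Let $Y'$ be an independent copy. Their mean is $y=\Phi(p-q)$, and their covariance $K$ satisfies $K\preceq\Sigma(p+q)/t$. So $\langle Y,Y'\rangle$ has mean $\Delta^2$ and variance
$$2y^TKy+\|K\|_F^2\le(2c+c^2)\max(\epsilon^4,\Delta^4).$$
Compare it with $\epsilon^2/8$ and apply Chebyshev's inequality. $\square$

The next theorem allows a query to be shorter than the document it is compared with.

**Theorem 3** *Let $0<\epsilon\le1$, and let $p,q$ be $c\epsilon$-represented. Suppose we have $\ell$ terms from $p$ and $\ell'\le\ell$ terms from $q$, where*
$$\ell'\ge C\epsilon^{-2}\big(\sqrt k+k/\sqrt\ell\big).$$
*Then a polynomial-time test distinguishes $p=q$ from $\|p-q\|_1\ge\epsilon$ with probability $0.9$. In particular, $\ell=\ell'=O(k^{2/3}/\epsilon^{4/3}+\sqrt k/\epsilon^2)$ suffices.*

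*Proof.* Compute $\hat p$ from $\lfloor\ell/2\rfloor$ terms, and use the weighting $\nu=\mathrm{bal}((\mu'+\hat p^\circ)/2)$. If $p=q$, then $\Delta=0$. If $\|p-q\|_1\ge\epsilon$, then (1) gives $\Delta\ge\|\Pi(p-q)\|_1\ge\epsilon/2$.

By Lemma 3 with $u=3$, and by (1), with probability $0.95$ we have
$$\|p+q\|_\nu\le2\|p\|_\nu+\|p-q\|_\nu\le O\big(1+\sqrt{k/\ell}\big)+\Delta.$$
Lemma 2 then gives $\|\Sigma(p+q)\|_F=O(\sqrt k+k/\sqrt\ell+\Delta\sqrt k)$. Since $\epsilon^2\Delta\le\max(\epsilon^2,\Delta^2)$, Lemma 4 applies to the unused terms with $t=\lfloor\ell'/4\rfloor$. $\square$

### Near matches

Relevant documents are usually close to the query without being identical to it. To handle this we need a spectral-norm version of Lemma 3. It is obtained by repeated reweighting, and is proved in the appendix.

**Lemma 5** *Let $\pi$ be a $k^{-1/2}$-represented distribution, let $t\ge1$ be an integer, and put $M=1+k\log k/t$. From $O(t\log k)$ terms of $\pi$ one can compute, in polynomial time, a balanced $\nu\ge\mu/9$ with the following property. With probability $0.99$, we have $\|\Sigma(\pi)\|=O(M)$ under every balanced weighting $\nu'\ge\nu/6$.*

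**Theorem 4** *Let $0<\epsilon\le1$ and $0\le\epsilon_0\le\epsilon/2$. Let $p,q$ be $\eta$-represented, with $\eta\le c\min(\epsilon,k^{-1/2})$. From $O(\mathcal L\log^2k)$ terms of each, a polynomial-time test distinguishes $\|p-q\|_1\le\epsilon_0$ from $\|p-q\|_1\ge\epsilon$ with probability $0.9$.*

*Proof.* Put $t=\lceil C\mathcal L\log k\rceil$ and $v=p-q$. If $\epsilon_0\ge c\epsilon$, then $t$ is a large multiple of $k/\epsilon^2$. In that case, project the difference of the two empirical distributions under $\mu'$. This estimates $v$ with expected $L^1$ error $O(\eta+\sqrt{k/t})$, which suffices.

So assume $\epsilon_0<c\epsilon$. Apply Lemma 5 to $\pi=(p+q)/2$, and condition on its success. Let $\hat v$ be the $\nu$-projection of the difference of the empirical distributions of $t$ fresh terms from each document. Put $\nu'=\mathrm{bal}((\nu+\hat v^\circ)/2)$.

Under $\nu$, write $v=\hat v-e+r$, where $e=\hat v-\Pi v$ and $r=v-\Pi v$. Then $\|r\|_\nu=O(\eta)$, and
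$$\mathbf E|e_w|\le\nu_w\sqrt{\phi(w)^T\Sigma(p+q)\phi(w)/t}=O\big(\nu_w\sqrt{kM/t}\big).$$
Suppose that $\|v\|_1\le\epsilon_0$. Since $\nu'\ge\nu/6$ and $\nu'\ge\hat v^\circ/6$,
$$\|v\|_{\nu'}^2\le\sum_w\frac{|v_w|(|\hat v_w|+|e_w|+|r_w|)}{\nu'_w}\le6\epsilon_0\|\hat v\|_1+6\sum_w\frac{|v_w||e_w|}{\nu_w}+O(\eta)\|v\|_{\nu'}.$$
Also $\mathbf E\|\hat v\|_1\le\epsilon_0+O(\eta+\sqrt{kM/t})$. By Markov's inequality, with probability $0.99$,
$$\|v\|_{\nu'}^2=O\Big(\epsilon_0^2+\eta^2+\epsilon_0\sqrt{k/t}+\epsilon_0k\sqrt{\log k}/t\Big)\le\epsilon^2/16.$$
Thus $\Delta\le\epsilon/4$ under $\nu'$. If instead $\|v\|_1\ge\epsilon$, then $\Delta\ge\epsilon/2$ by (1).

In both cases, under $\nu'$ the matrix $\Sigma(p+q)$ has trace $O(k)$ and spectral norm $O(M)$. Hence
$$\|\Sigma(p+q)\|_F/t=O\big(\sqrt k/t+k\sqrt{\log k}/t^{3/2}\big)\le c\epsilon^2,$$
and Lemma 4, applied to fresh terms, completes the proof. $\square$

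## 5 LSI by random subsampling

The obvious estimate of $\|p-q\|_1$ is the norm $N$ of the difference of the two LSI vectors. With contextual weights it is sharply concentrated, but its bias can be of order $\sqrt{k/\ell}$. We reduce the bias by observing how the estimate changes when terms are discarded.

Combining estimates at several sample sizes is the idea of the generalized jackknife [25]. Logarithmic gains in effective sample size are known for estimators built from counts [13, 19, 28, 29], and under Gaussian noise [18]. Those constructions use the form of the noise. In our setting it depends on the topics and on the unknown $p,q$, so we need a property of the bias that holds for every form of noise. Exponential weights, as in Rubin's Bayesian bootstrap [23], provide one.

Let $\omega$ be a finite measure on a finite set of marks, and assign a vector $\kappa(x)\in\mathbb R^d$ to each mark $x$. Let $(t_i,x_i)$ be a Poisson process in which mark $x$ arrives at rate $\omega_x$. Let the $E_i$ be independent exponential variables of mean $1$. Define
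$$Y_t=\frac1t\sum_{t_i\le t}E_i\,\kappa(x_i),\qquad y=\mathbf EY_t=\sum_x\omega_x\kappa(x).\tag{2}$$

A finite function of $t>0$ is *completely monotone* if it equals $\int_{[0,\infty)}e^{-\lambda t}\rho(d\lambda)$ for a nonnegative measure $\rho$. We use two classical facts [24, Chapters 1 and 7].

- Finite pointwise limits and nonnegative mixtures of completely monotone functions are completely monotone.
- Suppose that $S\ge0$ on $(0,\infty)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}S\le0$ on the upper half-plane. Then $S(\tau)=a+\int_{[0,\infty)}\rho(d\lambda)/(\tau+\lambda)$ for some $a\ge0$ and some nonnegative measure $\rho$.

The process $tY_t$ belongs, when $d=1$, to a class of Lévy processes studied by Rogers [22] and Kwaśnicki [17]. The absolute-value case of the next theorem is closely related to their results on Wiener–Hopf factors. We give a direct proof.

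**Theorem 5** *Let $F(z)=\sum_wf_w(\langle a_w,z\rangle)$ be a finite sum. Assume that each $f_w$ is convex and continuous on a closed interval containing all values of $\langle a_w,Y_t\rangle$, and that $f_w(\langle a_w,Y_t\rangle)$ is integrable for all $t>0$. Then the bias*
$$b(t)=\mathbf EF(Y_t)-F(y)$$
*is completely monotone.*

*Proof.* It suffices to treat one summand, so let $d=1$. We begin with $F(z)=|z|$. After merging equal values of $\kappa$ and discarding zeros, we have distinct nonzero values $\kappa_1,\dots,\kappa_r$ with positive rates $\omega_1,\dots,\omega_r$. Define
$$\Lambda(z)=\sum_j\frac{\omega_j\kappa_j}{z-\kappa_j},\qquad P_\tau(z)=\Big(1-\frac{\Lambda(z)}\tau\Big)\prod_j(z-\kappa_j).$$
For $\tau\ne0$, the polynomial $P_\tau$ is monic of degree $r$ and does not vanish at any $\kappa_j$. Its roots $z_j(\tau)$ are the solutions of $\Lambda(z)=\tau$.

*The roots for $\tau>0$.* Immediately to the right of a positive pole, $\Lambda$ tends to $+\infty$. It tends to $-\infty$ at the next pole, or to $0$ at infinity if there is no next pole. So that interval contains a root. By symmetry, so does the interval to the left of each negative pole. This accounts for all $r$ roots, which are therefore real and simple. The direction of each crossing shows that $\Lambda'<0$ at the positive roots and $\Lambda'>0$ at the negative ones.

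*The Laplace transform.* We have $\mathbf Ee^{i\theta tY_t}=e^{-t\psi(\theta)}$, where
$$\psi(\theta)=\sum_j\omega_j\Big(1-\frac1{1-i\theta\kappa_j}\Big)=-\Lambda\Big(\frac1{i\theta}\Big),\qquad\operatorname{Re}\psi\ge0.$$
Consequently
$$1+\frac{\psi(\theta)}\tau=\prod_j\frac{1-i\theta z_j(\tau)}{1-i\theta\kappa_j}.$$
For real $x$ we have the two identities
$$|x|=\frac1\pi\int_{\mathbb R}\frac{1-\cos\theta x}{\theta^2}\,d\theta=\frac1\pi\int_{\mathbb R}\frac{\log|1-i\theta x|}{\theta^2}\,d\theta.$$
Apply the first to $tY_t$, and then use Tonelli's theorem, Frullani's integral, and the second. For $\tau>0$ this gives
$$\begin{aligned}S(\tau):=\int_0^\infty e^{-\tau t}\,\mathbf E|Y_t|\,dt&=\frac1\pi\int_{\mathbb R}\int_0^\infty e^{-\tau t}\,\frac{1-\operatorname{Re}e^{-t\psi(\theta)}}t\,dt\,\frac{d\theta}{\theta^2}\\&=\frac1\pi\int_{\mathbb R}\log\Big|1+\frac{\psi(\theta)}\tau\Big|\,\frac{d\theta}{\theta^2}\\&=\sum_j|z_j(\tau)|-\sum_j|\kappa_j|.\end{aligned}\tag{3}$$

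*The continuation.* If $\operatorname{Im}\tau>0$, then $P_\tau$ has no real root, since $\Lambda$ is real on the real line. For such $\tau$, counting roots with multiplicity, put
$$\tilde S(\tau)=\sum_{\operatorname{Im}z_j<0}z_j(\tau)-\sum_{\operatorname{Im}z_j>0}z_j(\tau)-\sum_j|\kappa_j|.$$
Each of the first two sums is locally a contour integral of $zP_\tau'(z)/P_\tau(z)$. So $\tilde S$ is holomorphic, and clearly $\operatorname{Im}\tilde S\le0$.

Near a point $\tau>0$ the roots are holomorphic, with $z_j'(\tau)=1/\Lambda'(z_j)$. As $\tau$ moves into the upper half-plane, the positive roots therefore move down and the negative roots move up. Thus $\tilde S$ continues (3). Reflection extends it to the lower half-plane.

It follows that $S(\tau)=a+\int\rho(d\lambda)/(\tau+\lambda)$. Since $\mathbf E|Y_t|\le\sum_j\omega_j|\kappa_j|$, we have $S(\tau)\to0$ as $\tau\to\infty$, and so $a=0$. Uniqueness of Laplace transforms and continuity in $t$ give
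$$\mathbf E|Y_t|=\int_{[0,\infty)}e^{-\lambda t}\rho(d\lambda).$$
Letting $t\to\infty$ shows that $\rho(\{0\})=|y|$. Hence $\mathbf E|Y_t|-|y|$ is completely monotone.

*General convex functions.* Fix $x\in\mathbb R$. Add a mark with value $-x/j$ and rate $j$, and let $j\to\infty$. Its contribution to $Y_t$ has mean $-x$ and variance $2x^2/(jt)\to0$. Thus $\mathbf E|Y_t-x|-|y-x|$ is completely monotone.

Now let $F$ be convex. If $y$ is an endpoint of its interval, then $Y_t$ is constant and there is nothing to prove. Otherwise let $g$ be the average of the one-sided derivatives of $F$ at $y$. Then
$$F(z)-F(y)-g(z-y)=\frac12\int\big(|z-x|-|y-x|-\operatorname{sgn}(y-x)(z-y)\big)\,F''(dx),$$
where the integral is over the interior of the interval and the integrand is nonnegative. Taking expectations gives
$$b(t)=\frac12\int\big(\mathbf E|Y_t-x|-|y-x|\big)\,F''(dx),$$
a nonnegative mixture of completely monotone functions. $\square$

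It is now enough to extrapolate the functions $e^{-\lambda t}$. We do so with Chebyshev polynomials, which play a similar role for counts in [29].

**Corollary 6** *For each integer $D\ge1$ there are explicit numbers $c_1,\dots,c_{2D}$, with $\sum_j|c_j|\le36^D$, that have the following property. In the setting of Theorem 5, suppose that $b(t)\le Bt^{-\gamma}$ for all $t>0$, where $0<\gamma\le1$. Then for every $s>0$,*
$$0\le\mathbf E\sum_{j=1}^{2D}c_jF\big(Y_{js/(2D)}\big)-F(y)\le8B(Ds)^{-\gamma}.$$

Thus a sample of size $s$ attains, up to a constant, the bias bound of a sample of size $Ds$.

*Proof.* Let $T_D$ be the Chebyshev polynomial of degree $D$, and define
$$Q(z)=\frac{1-T_D(2z-1)}{2D^2(1-z)},\qquad R(z)=(zQ(z))^2=\sum_{j=1}^{2D}c_jz^j.$$
We have $Q(\cos^2\vartheta)=\sin^2(D\vartheta)/(D^2\sin^2\vartheta)$. So $R(1)=1$, and $0\le Q(z)\le\min(1,1/(D^2(1-z)))$ on $[0,1]$. All roots of $R$ lie in $[0,1]$, so its coefficients alternate in sign. Since $|T_D(-3)|\le6^D$, we get $\sum_j|c_j|=|R(-1)|\le36^D$.

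For $x\ge0$, the inequality $e^x-1\ge x$ gives
$$0\le R(e^{-x})\le\min\Big(1,\frac1{D^2x}\Big)^2\le\frac4{(1+D^2x)^2}=4\int_0^\infty ue^{-u}e^{-uD^2x}\,du.$$
Write $b(t)=\int e^{-\lambda t}\rho(d\lambda)$. The bias of the combination is $\int R(e^{-\lambda s/(2D)})\,\rho(d\lambda)$. Because $\rho$ is nonnegative, this lies between $0$ and
$$4\int_0^\infty ue^{-u}\,b(uDs/2)\,du\le4\,\Gamma(2-\gamma)\,B\,(Ds/2)^{-\gamma}\le8B(Ds)^{-\gamma}.\qquad\square$$

Our algorithm takes two documents of length $\ell$ and proceeds in three steps.

1. Compute $\hat p,\hat q$ as in Lemma 3 from the first $\lfloor\ell/2\rfloor$ terms of each document. Use the weighting $\nu=\mathrm{bal}((\mu'+\hat p^\circ+\hat q^\circ)/3)$.
2. Read the remaining terms of each document at the arrival times of its own rate-one Poisson process, up to time $s=\ell/4$. Give a term $w$ the vector $\phi(w)$ in the first document and $-\phi(w)$ in the second, and form $Y_t$ as in (2). If either document runs out, output $0$.
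3. With $D=\lceil(\log k)/100\rceil$, output $\sum_jc_jN(Y_{js/(2D)})$, clipped to $[0,2]$.

The coefficients amplify fluctuations by a small power of $k$. The following lemma, proved in the appendix, shows that there is room for this. It concerns the process of step 2 with an unlimited supply of terms.

**Lemma 6** *Fix a balanced weighting, and let $t,u\ge1$. With probability at least $1-Ce^{-u}$,*
$$|N(Y_t)-\mathbf EN(Y_t)|\le C\left(\sqrt{\frac{u\|\Sigma(p+q)\|_F}t}+\frac{\sqrt{uk}}{t^{3/4}}+\frac{u(u+\log t)\sqrt k}t\right).$$

We can now prove the main result.

**Theorem 7** *Let $p,q$ be $\eta$-represented with $\eta\le1$, and let $\ell\ge Ck/\log k$. The algorithm runs in polynomial time. With probability at least $1-\frac1{10}\exp(-k^{1/10})$, its output differs from $\|p-q\|_1$ by*
$$O\left(\eta+\sqrt{\frac k{\ell\log k}}\right).$$

*Proof.* A document runs out with probability at most $e^{-\ell/12}$. We count this as a failure and analyze the unlimited process. Condition on step 1. Then $y=\Phi(p-q)$, and (1) gives $|N(y)-\|p-q\|_1|=O(\eta)$.

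*Bias.* The norm $N$ is a sum of absolute values of linear forms, so Theorem 5 applies. Since $\nu$ is balanced,
$$b(t)\le\mathbf E\|Y_t-y\|_2\le\sqrt{2\operatorname{tr}\Sigma(p+q)/t}\le\sqrt{12k/t}.$$
By Corollary 6, the bias before clipping is $O(\sqrt{k/(Ds)})=O(\sqrt{k/(\ell\log k)})$.

*Fluctuation.* Take $u=C_1k^{1/10}$ for a large absolute constant $C_1$. We have $k/\ell=O(\log k)$. So Lemmas 2 and 3 give $\|\Sigma(p+q)\|_F=O(\sqrt{uk\log k})$, except with probability $2e^{-u}$ over step 1.

Every time $t$ used in step 3 satisfies $t\ge\ell/(8D)\ge1$, and so $t=\Omega(k/\log^2k)$. Divide the three terms of Lemma 6 by $\sqrt{k/\ell}$. Up to constants and powers of $\log k$, the quotients are at most $k^{-0.175}$, $k^{-0.2}$ and $k^{-0.3}$. Thus each $N(Y_t)$ is within $O(k^{-1/6}\sqrt{k/\ell})$ of its mean.

Since $\sum_j|c_j|\le36k^{0.036}$, the combination is within
$$O\big(k^{-0.13}\sqrt{k/\ell}\big)=O\big(\sqrt{k/(\ell\log k)}\big)$$
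of its mean. Clipping cannot increase the error. The total failure probability is $O(De^{-u})+2e^{-\ell/12}$, which meets the stated bound when $C_1$ and $C$ are large. $\square$

For $\eta=0$ and $\ell\le k^{O(1)}$, the mean squared error is therefore $O(k/(\ell\log k))$. This matches Theorem 1(c).

The failure probability also permits an all-pairs statement, in the spirit of [20]. Take any collection of at most $\exp(k^{1/10}/2)$ documents that are $c\epsilon$-represented and have length at least $Ck/(\epsilon^2\log k)$, where $\epsilon\le1$. With probability $0.9$, all pairwise distances are estimated within $\epsilon$. Every ranking by distance is then correct, except between candidates whose distances differ by at most $2\epsilon$.

## 6 Conclusion and further work

For comparing documents with independent terms, a learned index reduces the effective vocabulary to the rank of the corpus model. At a given rank, polysemy, mixed topics and style do not worsen the worst-case length needed to test equality or to estimate distance, beyond constant factors. Sections 4 and 5 use nothing about text. They apply to any known $k$-dimensional linear family of distributions on a finite set, such as mixtures of $k$ given distributions or low-degree polynomial densities on the cube.

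Corollary 6 is not specific to distances. For the negative entropy $F(z)=\sum_wz_w\log z_w$ on $k$ symbols, the inequality $\log x\le x-1$ gives $b(t)\le2k/t$. The same coefficients therefore leave a bias of at most $16k/(Ds)$.

Several limits remain. We estimate distances between term distributions, and these need not determine distances between topic weights when the topics overlap heavily. Optimality holds in the worst case over models of rank $k$, so a particular model may need fewer terms, for instance when each document has few topics. The weights in Theorem 7 depend on both documents, which makes the method costlier than a lookup in a fixed index. We have not optimized the constants, or the dependence of the corpus size on $k$. Finally, the question in [20] about dependent term occurrences is not addressed here.

## References

[1] S. Arora, R. Ge, F. Koehler, T. Ma and A. Moitra. Provable algorithms for inference in topic models. ICML, 2016.

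[2] S. Arora, R. Ge and A. Moitra. Learning topic models: going beyond SVD. FOCS, 2012.

[3] Y. Azar, A. Fiat, A. Karlin, F. McSherry and J. Saia. Spectral analysis of data. STOC, 2001.

[4] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. J. ACM 60, 2013.

[5] B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. NIPS, 2015.

[6] X. Bing, F. Bunea and J. Niles-Weed. Estimation and inference for the Wasserstein distance between mixing measures in topic models. arXiv:2206.12768.

[7] C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. COLT, 2022.

[8] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.

[9] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

[10] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

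[11] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.

[12] I. Diakonikolas, D. M. Kane and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. FOCS, 2015.

[13] Y. Hao and A. Orlitsky. Data amplification: instance-optimal property estimation. ICML, 2020.

[14] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. NeurIPS, 2020.

[15] J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. IEEE Trans. Inform. Theory 64, 2018.

[16] J. Kleinberg and M. Sandler. Using mixture models for collaborative filtering. STOC, 2004.

[17] M. Kwaśnicki. Fluctuation theory for Lévy processes with completely monotone jumps. Electron. J. Probab. 24, 2019.

[18] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 1999.

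[19] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. PNAS 113, 2016.

[20] C. H. Papadimitriou, P. Raghavan, H. Tamaki and S. Vempala. Latent semantic indexing: a probabilistic analysis. J. Comput. System Sci. 61, 2000.

[21] Y. Rabani, L. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. ITCS, 2014.

[22] L. C. G. Rogers. Wiener–Hopf factorization of diffusions and Lévy processes. Proc. London Math. Soc. 47, 1983.

[23] D. B. Rubin. The Bayesian bootstrap. Ann. Statist. 9, 1981.

[24] R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*, second edition. De Gruyter, 2012.

[25] W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation. J. Amer. Statist. Assoc. 66, 1971.

[26] M. Talagrand. New concentration inequalities in product spaces. Invent. Math. 126, 1996.

[27] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

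[28] G. Valiant and P. Valiant. The power of linear estimators. FOCS, 2011.

[29] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47, 2019.

## 7 Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Let $a_w^T$ be the rows of a matrix whose columns are a basis of $V$. For any positive vector $\nu$, put
$$h_w(\nu)=a_w^T\Big(\sum_xa_xa_x^T/\nu_x\Big)^{-1}a_w.$$
Then $\sum_wh_w/\nu_w=\dim V\le k$. When $\nu$ is a weighting, $\|\phi(w)\|_2^2=h_w/\nu_w^2$.

Each $h_w$ is nondecreasing in $\nu$ and homogeneous of degree one. So the map
$$\nu\mapsto\Big(\max\big(\mu_w,\sqrt{h_w(\nu)/k}\big)\Big)_w$$
contracts the complete metric $\max_w|\log(\nu_w/\nu'_w)|$ by a factor $1/2$.

Its fixed point satisfies $\nu\ge\mu$ and $h_w\le k\nu_w^2$, with equality in the latter wherever $\nu_w>\mu_w$. Those coordinates have total mass at most $\sum_wh_w/(k\nu_w)\le1$. Hence $\|\nu\|_1\le2$. Normalizing gives a weighting that is at least $\mu/2$ and has $\|\phi(w)\|_2^2\le2k$.

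The starting point $\mu$ is at distance at most $\log(2/\min_w\mu_w)$ from the fixed point. Iterate until this bound has been reduced to $\log1.05$, and then normalize. The result is at least $\mu/3$, and it has $\|\phi(w)\|_2^2\le1.05^6\cdot2k\le3k$. $\blacksquare$

*Proof of Lemma 5.* Start with $\nu^{(0)}=\mathrm{bal}(\mu)$, under which $\|\Sigma(\pi)\|\le M_0=3k$. Suppose that $\nu=\nu^{(i)}\ge\mu/9$ is balanced and that $\|\Sigma(\pi)\|\le M_i$ under it. Let $\hat\pi$ be the $\nu$-projection of the empirical distribution of $t$ fresh terms, and put
$$\nu^{(i+1)}=\mathrm{bal}\big((\mu+\nu+\hat\pi^\circ)/3\big).$$
Write $\pi=\hat\pi-e+r$, where $e=\hat\pi-\Pi\pi$ and $r=\pi-\Pi\pi$. By (1), $\|r\|_\nu\le3k^{-1/2}$.

The ratio $e_w/\nu_w$ is the centered average of $t$ independent copies of $\langle\phi(w),\phi(x)\rangle$, with $x\sim\pi$. Each centered copy is bounded by $6k$ and has variance at most $3kM_i$. Put $\theta=C(\sqrt{M_iM}+M)$. Bernstein's inequality gives
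$$\Pr[\,|e_w|>\theta\nu_w\,]\le10^{-4}k^{-3}.$$
Let $g=(|e|-\theta\nu)_+$. Then $\mathbf E\|g\|_1\le6\cdot10^{-4}k^{-2}$, so $\|g\|_1\le1/k$ except with probability $10^{-3}/k$. On this event $\|\hat\pi\|_1=O(\theta)$, and therefore
$$\pi\le|\hat\pi|+\theta\nu+g+|r|\le O(\theta)\,\nu^{(i+1)}+g+|r|.$$

Under any balanced $\nu'\ge\nu^{(i+1)}/6$, it follows that $\Sigma(\pi)\preceq O(\theta)I+\Sigma(g)+\Sigma(|r|)$. The last two matrices have norm $O(1)$, by the two parts of Lemma 2. So for all such $\nu'$ we may take $M_{i+1}=C'(\sqrt{M_iM}+M)$, with $C'\ge1$ absolute.

By induction, $\max(1,M_i/M)\le4C'^2(3k)^{2^{-i}}$. After $\lceil\log_2\log_2(3k)\rceil$ rounds we have $M_i=O(M)$, and the total failure probability is below $0.01$. $\blacksquare$

For the last proof we use Talagrand's inequality [26, Theorem 1.4], in the following form. Let the $\xi_i$ be independent, let $\mathcal F$ be a finite class of functions bounded in absolute value by $U$, and put
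$$Z=\max_{f\in\mathcal F}\sum_if(\xi_i),\qquad\sigma^2=\mathbf E\max_{f\in\mathcal F}\sum_if(\xi_i)^2.$$
Then, for $u\ge1$, we have $|Z-\mathbf EZ|\le C(\sigma\sqrt u+Uu)$ with probability at least $1-Ce^{-u}$.

*Proof of Lemma 6.* Write $\Sigma=\Sigma(p+q)$. Divide $[0,t]$ into $J=\lceil t\rceil$ equal intervals. Let $\xi_i$ be the contribution of interval $i$ to $Y_t$, and let $W_i$ be the sum of its exponential weights. The intervals are independent, $\|\xi_i\|_2\le\sqrt{3k}\,W_i/t$, and $\mathbf Ee^{W_i/2}=e^{2t/J}\le e^2$.

Replace $\xi_i$ by zero whenever $W_i>T$, where $T=4(u+\log2t)$. Some replacement occurs with probability at most $Je^{2-T/2}=O(e^{-u})$. Since $\mathbf E[W_i1_{W_i>T}]=O(e^{-T/4})$, the replacements change $\mathbf EN(Y_t)$ by $O(\sqrt k/t)$.

The norm $N$ is a maximum of finitely many linear forms, each of Euclidean norm at most one. Talagrand's inequality thus applies to the truncated vectors, with $U=\sqrt{3k}\,T/t$ and
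$$\sigma^2\le\mathbf E\Big\|\sum_i\xi_i\xi_i^T\Big\|_F\le\Big\|\sum_i\mathbf E\,\xi_i\xi_i^T\Big\|_F+\Big(\sum_i\mathbf E\|\xi_i\|_2^4\Big)^{1/2}.$$
Here the $\xi_i$ on the right are the untruncated vectors.

By Cauchy–Schwarz, $yy^T\preceq2\Sigma$. Hence
$$\sum_i\mathbf E\,\xi_i\xi_i^T=\frac2t\Sigma+\frac1Jyy^T\preceq\frac4t\Sigma.$$
Also $\sum_i\mathbf E\|\xi_i\|_2^4=O(k^2/t^3)$. So $\sigma^2=O(\|\Sigma\|_F/t+k/t^{3/2})$, and substituting $\sigma$ and $U$ gives the stated bound. $\blacksquare$
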